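# Making Hogwild Gibbs Sampling Exact by Shaping Its Noise

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Gibbs sampling updates one variable at a time, while large inference problems run on many processors. The simplest way to reconcile the two is to let each processor update its own variables from whatever copies of the others it holds. Johnson, Saunderson and Willsky [1] named this strategy Hogwild Gibbs sampling. It needs no locks and has worked well in practice [2], but in general it samples from the wrong distribution.

For Gaussian models, [1] shows that a stable Hogwild process has the right mean, and in one regime it corrects the covariance after the fact. It leaves open what can be done for other models. Later analyses bound the bias for weakly dependent discrete models [3, 4]. In all of this work the processors use independent random numbers.

The main contribution of this paper is to show that suitably correlated random numbers remove the bias entirely. The correlations do not depend on the sampler's state, so they can be produced from a shared random source. The acceptance rule is unchanged, no update waits or is undone, and no extra message is sent. We prove four things.

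- **Exactness.** For every pairwise model on finite alphabets and every pattern of stale reads, we give an explicit signed measure on the proposals. Whenever it is a probability distribution, it makes Hogwild sampling exact.
- **Construction.** It is a probability distribution if each proposal conflicts with at most $1/e$ concurrent proposals in expectation. At half that bound, each processor can generate its share with a constant expected number of neighborhood scans per proposal.
- **Speed.** At half that bound, if all variables are updated at a common pace, the sampler converges at the serial rate up to a constant and the acceptance probability. We assume neither Dobrushin's condition nor a degree bound. For bounded interaction strength, $\Theta(n)$ proposals on $n$ variables may be in flight at once.
- **A sharp threshold.** Synchronous Gibbs sampling of the hard-core model can be made exact by some choice of noise if and only if Shearer's condition for the Lovász local lemma holds.

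The general results have three limits. The pattern of stale reads is fixed in advance, as it is in [1]. The model must be pairwise, which excludes collapsed topic models. Finally, conditionals are sampled by rejection with a cap on the number of tries, so an update may leave its variable unchanged. We prove that this cap cannot be removed in general.

Section 2 reviews earlier work and Section 3 gives background. Sections 4 and 5 define the computational model and the noise. Section 6 proves exactness, Section 7 bounds the convergence rate, and Section 8 treats uncapped updates.

## 2 Related work

De Sa, Olukotun and Ré [3] exhibit the bias of asynchronous Gibbs sampling and bound it for events involving few variables. Daskalakis, Dikkala and Jayanti [4] work under Dobrushin's condition. They couple the asynchronous and serial samplers within expected Hamming distance of order $\log n$ times the mean delay. Terenin, Simpson and Draper [5] add a Metropolis–Hastings test for received values.

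Exact parallel samplers have been obtained by changing the algorithm. One can avoid updating neighbors together [6] or introduce auxiliary variables [7]. The closest algorithm to ours is LocalMetropolis, due to Feng, Sun and Yin [8] and developed in [9]. It also filters proposals edge by edge, but it works in synchronous rounds and adds tests involving the neighbors' proposals.

Feng, Hayes and Yin [10] and Liu and Yin [11] simulate the serial chain itself. The former waits until each update can be resolved, and the latter recomputes updates until they agree. Both obtain essentially linear speedup under bounded-influence conditions. We do not improve their round complexity. The difference is that our sampler commits to updates computed from stale values and is still exact.

The distribution that we use as noise is known in other contexts. For hard constraints it is Shearer's extremal measure for the local lemma [12], which Scott and Sokal [13] extended to soft constraints. It is also a discrete Kirkwood closure process, whose existence under a $1/e$ condition is due to Ambartzumian and Sukiasian [14] and was extended in [15]. Guo, Jerrum and Liu [16] give a different connection between Shearer's condition and exact sampling. To our knowledge, it has not been observed that this distribution cancels stale reads.

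Our construction of the noise adapts a recursion of Michelen and Perkins [17] to negative activities. It also uses recursive coin flipping in the spirit of Anand and Jerrum [18], and the random-priority argument of Nguyen and Onak [19].

## 3 Sampling background

In this section we recall the Gaussian fact that motivates the construction and then fix notation for pairwise models.

Let a Gaussian model have precision matrix $J$ and potential vector $h$, and split $J=M-N$ with $M$ invertible. Consider the iteration $x'=M^{-1}(Nx+h+v)$, where $v$ is independent of $x$. Since $MJ^{-1}M^{\mathsf T}-NJ^{-1}N^{\mathsf T}=M^{\mathsf T}+N$, the iteration preserves the model if and only if
$$v\sim\mathcal N(0,\,M^{\mathsf T}+N). \tag{3.1}$$
See [20] and [1, Section 7.3].

For serial Gibbs sampling this covariance is the diagonal $D$ of $J$. For Hogwild sampling with one local sweep it is $D+A$, where $-A$ holds the cross-processor entries of $J$. Ordinary Hogwild sampling injects covariance $D$, so its whole error comes from the missing correlations $A$. We seek the analogue of (3.1) outside the Gaussian family.

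A *pairwise model* on finite alphabets $\Omega_1,\dots,\Omega_n$ is a distribution
$$\pi(x)\propto\prod_i\phi_i(x_i)\prod_{i<j}\psi_{ij}(x_i,x_j).$$
We rescale so that each $\phi_i$ is a probability vector and $0\le\psi_{ij}\le1$. We put $\psi_{ji}(d,c)=\psi_{ij}(c,d)$, and $\psi_{ij}\equiv1$ for non-neighbors. Hard constraints are allowed. The conditional law of $x_i$ is $\phi_i(c)w_i(c\mid x)/Z_i(x)$, where
$$w_i(c\mid x)=\prod_{j\ne i}\psi_{ij}(c,x_j),\qquad Z_i(x)=\sum_c\phi_i(c)w_i(c\mid x).$$

A *trial* of rate $p$ is one attempt to sample this conditional by rejection. With probability $p$ it proposes $c\sim\phi_i$. It then makes an independent *test* for each $j\ne i$, passed with probability $\psi_{ij}(c,x_j)$, and writes $c$ if all tests pass. The trial succeeds with probability $pZ_i(x)$, and a successful trial is an exact Gibbs update.

We use three parameters of the model:
$$I=\max_{i,c}\sum_{j\ne i}\sum_d\phi_j(d)\bigl(1-\psi_{ij}(c,d)\bigr),\qquad \zeta=\min_{i,\ x:\,\pi(x)>0}Z_i(x),$$
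and $\gamma$, which is $n$ times the spectral gap of serial random-scan Gibbs sampling. Thus $\gamma$ is the serial convergence rate per sweep, and every function $g$ satisfies
$$\gamma\operatorname{Var}_\pi g\le\sum_i\mathbb E_\pi\operatorname{Var}_\pi(g\mid x_{\neg i}). \tag{3.2}$$

## 4 Hogwild Gibbs model

A *schedule* is a list of trials $a=1,\dots,L$. Trial $a$ has a variable $i(a)$ and a rate $p_a$. *Version* $a$ of $x_{i(a)}$ is its value after trial $a$, and version $0$ of any variable is its initial value. For each $j\ne i(a)$, the schedule names the version $r(a,j)<a$ of $x_j$ that trial $a$ reads.

Trials $a<b$ on different variables are *concurrent* if $r(b,i(a))<a$. In that case each reads a version older than the other. Reads need not be consistent or monotone.

Let $\mathcal V=\{(a,c):c\in\Omega_{i(a)}\}$ be the set of possible proposals. The *noise* is a random set $\omega\subseteq\mathcal V$, independent of the initial state, with at most one proposal per trial. It should contain $(a,c)$ with probability
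$$z_{(a,c)}=p_a\,\phi_{i(a)}(c).$$
The tests always use independent private coins.

**Algorithm 1** Hogwild Gibbs with given noise

```
Input: model, schedule, initial state x, noise ω
for a = 1, ..., L, with concurrent trials in parallel, do
    i ← i(a)
    if ω contains a proposal (a, c) then
        for each j ≠ i, pass with probability ψ_ij(c, version r(a,j) of x_j)
        if every test passed then x_i ← c
```

We write $x^{(k)}$ for the vector of latest versions after $k$ trials, and call this point *stage* $k$. One run of the algorithm is an *epoch*. Successive epochs start from a synchronized state and use independent noise.

Three kinds of schedule are of particular interest.

- In the block schedule of [1], each processor scans its own variables between synchronizations. Two trials of an epoch are concurrent exactly when they belong to different processors.
- In a *synchronous sweep*, each variable has one trial and all reads are of version $0$.
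- A *stepped schedule* has $T$ steps, each with one trial of rate $p$ per variable, and all reads come from earlier steps. It has *delay at most $\tau$* if step $t$ reads only from steps $t-\tau$ or later, counting the initial state as step $0$.

If actual message delays are unknown but at most $\tau$, always reading the version from $\tau$ steps earlier gives a fixed schedule.

## 5 Shaped noise

For proposals $u=(a,c)$ and $v=(b,d)$, define
$$\Psi(u,v)=\begin{cases}0&a=b,\\ \psi_{i(a)i(b)}(c,d)&a\text{ and }b\text{ concurrent},\\ 1&\text{otherwise},\end{cases}\qquad \kappa=1-\Psi .$$
Let $\Psi(S)$ be the product of $\Psi(u,v)$ over unordered pairs of distinct elements of $S$. For $y\in\mathbb R^{\mathcal V}$, put $y^S=\prod_{v\in S}y_v$. We use the vectors $\Psi_v=\Psi(\cdot,v)$, $\kappa_v=\kappa(\cdot,v)$ and $\Psi_S=\prod_{v\in S}\Psi_v$. Vectors are multiplied entrywise.

Let $\nu_y$ be the unique signed measure on subsets of $\mathcal V$ with
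$$\nu_y(\omega\supseteq S)=y^S\,\Psi(S)\qquad\text{for all }S. \tag{5.1}$$
Inclusion–exclusion gives
$$\nu_y(\omega=S)=y^S\,\Psi(S)\,\Xi(y\Psi_S),\qquad \Xi(y)=\sum_{U\subseteq\mathcal V}(-1)^{|U|}y^U\Psi(U). \tag{5.2}$$

The *shaped noise* is $\nu_z$. In (3.1), the entries of the precision matrix become covariances of the noise. In (5.1), the pair potentials of the model become inclusion probabilities of the noise.

By (5.1), any family of trials with no concurrent pair receives independent proposals with the usual laws. In the block schedule, each processor therefore sees exactly the random stream it would have seen without shaping.

**Lemma 5.1.** *For every function $G$ on subsets of $\mathcal V$:*

1. *Keeping each $v\in\omega$ independently with probability $\theta_v$ maps $\nu_y$ to $\nu_{y\theta}$.*
2. $\displaystyle\int\mathbf 1\{v\in S\}\,G(S\setminus v)\,d\nu_y(S)=y_v\int G\,d\nu_{y\Psi_v}.$
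3. $\displaystyle\frac{\partial}{\partial y_v}\int G\,d\nu_y=\int\bigl[G(S\cup v)-G(S)\bigr]\,d\nu_{y\Psi_v}(S).$

*Proof.* The functions $G(S)=\mathbf 1\{S\supseteq U\}$ span all functions, so it suffices to check these. Thinning multiplies (5.1) at $U$ by $\theta^U$. Both sides of (2) equal $y^{U\cup v}\Psi(U\cup v)$ if $v\notin U$, and vanish otherwise. Both sides of (3) equal $y^{U\setminus v}\Psi(U)$ if $v\in U$, and vanish otherwise. ∎

## 6 Exactness

We first show that shaped noise is exact whenever it exists. We then give a sufficient condition for existence and a way to generate the noise.

### 6.1 Stale reads have the law of fresh reads

**Theorem 6.1.** *Fix any pairwise model and any schedule, and suppose that $\nu_z$ is a probability measure. If $x^{(0)}\sim\pi$ and $\omega\sim\nu_z$, then $x^{(k)}\sim\pi$ for every $k$.*

For the proof, we carry out each test as soon as the version it reads exists. This does not change the output. Call test $j$ of trial $b$ *due* at stage $k$ if $r(b,j)\le k$. Let $\eta_k$ be the set of proposals of trials $b>k$ that have passed all tests due at stage $k$. Define
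$$y^k(x)_{(b,d)}=\mathbf 1\{b>k\}\;z_{(b,d)}\prod_{j\ne i(b):\ r(b,j)\le k}\psi_{i(b)j}(d,x_j).$$

The due tests were made against versions that may since have been overwritten. The next lemma says that, in distribution, they might as well have been made against the current state. It implies the theorem because $\nu_y$ has total mass one.

**Lemma 6.2.** *Under the hypotheses of Theorem 6.1,*
$$\mathbb P\bigl(x^{(k)}=x,\ \eta_k\in\cdot\,\bigr)=\pi(x)\,\nu_{y^k(x)}(\cdot).$$

*Proof.* For $k=0$ this is Lemma 5.1(1). Assume it for $k$, put $a=k+1$ and $i=i(a)$, and fix $x_{\neg i}$. Set
$$m_c=\pi(x_{\neg i},c),\qquad \rho_c=p_a\phi_i(c)w_i(c\mid x).$$
Then $m_d\rho_c=m_c\rho_d$ for all $c,d$. All tests of $a$ are due, so $y^k(x)_{(a,c)}=\rho_c$.

Consider a trial $b>a$ on a variable other than $i$. Its test $i$ is due at stage $k$ exactly when $b$ is concurrent with $a$. Hence, when $x_i=d$, the restriction of $y^k(x)$ to trials after $a$ is $\bar y\theta_d$. Here $\bar y$ does not depend on $d$, and $\theta_d$ is the restriction of $\Psi_{(a,d)}$.

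Suppose the old value is $d$. By Lemma 5.1(2), on the event that trial $a$ writes $c$, the remaining proposals have measure $\rho_c\,\nu_{\bar y\theta_d\theta_c}$. On the event that it writes nothing, they therefore have measure
$$\nu_{\bar y\theta_d}-\sum_c\rho_c\,\nu_{\bar y\theta_d\theta_c}.$$
Summing over the old value, the joint measure of the new value $c$ and the remaining proposals is
$$\sum_dm_d\rho_c\,\nu_{\bar y\theta_d\theta_c}+m_c\Bigl(\nu_{\bar y\theta_c}-\sum_d\rho_d\,\nu_{\bar y\theta_c\theta_d}\Bigr)=m_c\,\nu_{\bar y\theta_c}. \tag{6.1}$$

Finally, the tests that read version $a$ become due. By Lemma 5.1(1), they turn $\bar y\theta_c$ into $y^{k+1}(x_{\neg i},c)$. ∎

The same noise works for many data sets. Suppose $\phi_i$ is multiplied by a likelihood $\ell_i\le1$ known only to the owner of $x_i$. The owner adds a private test with pass probability $\ell_i(c)$. By Lemma 5.1(1), the surviving proposals are shaped noise for the posterior.

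### 6.2 A sufficient condition

In the Gaussian case the required noise exists when $M^{\mathsf T}+N\succeq0$. Here it exists when the numbers in (5.2) are nonnegative, which is a local lemma condition. Define the *conflict rate*
$$\alpha=\max_v\sum_uz_u\,\kappa(u,v).$$
The positivity in the next lemma is known [13, 14, 15]. We give a proof because we also need the recursion and the comparison.

**Lemma 6.3.** *Suppose $\alpha\le1/e$ and $0\le y\le z$. Then $\Xi(y)>0$ and $\nu_y$ is a probability measure. The ratios $R_v(y)=\Xi(y\Psi_v)/\Xi(y)$ are at most $e$ and satisfy*
$$\log R_v(y)=\int_0^1\sum_uy_u\,\kappa(u,v)\,R_u\bigl(y(1-s\kappa_v)\bigr)\,ds. \tag{6.2}$$
*Moreover,*
$$\nu_{y(1-s\kappa_v)}\le e\,\nu_y\qquad\text{for }0\le s\le1. \tag{6.3}$$

*Proof.* From the definition, $\partial\Xi/\partial y_u=-\Xi(y\Psi_u)$. On any box $[0,tz]$ where $\Xi>0$, we thus have $\partial\log\Xi/\partial y_u=-R_u<0$. Integrating along the segment from $y$ to $y\Psi_v$ gives (6.2) on that box.

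Let $t^*$ be the supremum of the $t\in[0,1]$ for which $\Xi>0$ on $[0,tz]$. For $t<t^*$, let $\bar R(t)$ be the maximum of all the $R_v$ on that box. It is continuous, $\bar R(0)=1$, and (6.2) gives
$$\log\bar R(t)\le t\alpha\bar R(t).$$
Since $t\alpha<1/e$, the value $\bar R(t)=e$ is impossible, so $\bar R(t)<e$.

It follows that $\Xi\ge\exp(-e\sum_uz_u)$ on all these boxes. By continuity and compactness, $t^*=1$ and the bounds hold on $[0,z]$. Formula (5.2) now shows that $\nu_y\ge0$.

Finally, let $y'=y(1-s\kappa_v)$, so that $y\Psi_v\le y'\le y$. Since $\Xi$ is decreasing,
$$\Xi(y'\Psi_S)\le\Xi(y\Psi_S\Psi_v)\le e\,\Xi(y\Psi_S).$$
Together with (5.2), this gives (6.3). ∎

**Corollary 6.4.** *Suppose $\alpha\le1/e$, every variable has a trial of positive rate, and serial Gibbs sampling is irreducible. Then repeated epochs with shaped noise converge to $\pi$ from every state in its support.*

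*Proof.* By (5.2), the empty set and each single proposal with $z_v>0$ have positive probability. An epoch can therefore stay put or make any one Gibbs move. The chain is irreducible and aperiodic, and $\pi$ is stationary by Theorem 6.1. ∎

For weak interactions the cap on tries is mild. Give every variable $m$ trials of rate $\theta/m$, all reading version $0$. Then $\alpha\le\theta/m+\theta I$, so any $\theta<1/(eI)$ is allowed for large $m$. All $n$ variables are updated simultaneously, and each completes a Gibbs update with probability at least $1-e^{-\theta\zeta}$.

### 6.3 Generating the noise locally

Algorithm 2 samples $\nu_z$ without evaluating $\Xi$. In it, `Coin(p)` is an independent event of probability $p$.

**Algorithm 2** Shaped noise

```
S ← ∅
draw candidates (v,t): a Poisson process on V × [0,1] of intensity e·z_v dt
for each candidate (v,t), in order of increasing t, do
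    if Coin(Ψ_S(v)) and Test(v, t·Ψ_S) then S ← S ∪ {v}
return S

function Test(v, θ)
    m ← e · Σ_u z_u κ(u,v)
    draw children (u,s): a Poisson process on V × [0,1]
        of intensity e·z_u·κ(u,v) ds
    return Coin(exp(m − 1)) and, for every child (u,s),
           Coin(θ_u) and Test(u, θ·(1 − s·κ_v))
```

A *neighborhood scan* of $v$ is one pass over the proposals $u$ with $\kappa(u,v)>0$ and their candidates. We assume that the processors know the potentials and the schedule and can address a shared random source.

**Theorem 6.5.** *If $\alpha<1/e$, Algorithm 2 outputs a sample of $\nu_z$. Any processor can determine the proposal of trial $a$ in this sample, without communication, using an expected number of neighborhood scans at most*
$$\frac{e\,p_a}{1-e\alpha}\exp\Bigl(\frac{e\alpha}{1-e\alpha}\Bigr).$$
*For $\alpha\le1/(2e)$ this is at most $2e^2p_a$.*

*Proof.* *The test.* Its recursion tree has mean offspring at most $e\alpha<1$, so its expected size is at most $1/(1-e\alpha)$. By the Poisson void formula, its success probability $Q_v(\theta)$ satisfies
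$$Q_v(\theta)=\exp\Bigl(-1+e\int_0^1\sum_uz_u\theta_u\,\kappa(u,v)\,Q_u\bigl(\theta(1-s\kappa_v)\bigr)\,ds\Bigr).$$
By (6.2), $R_v(z\theta)/e$ solves the same equation. On functions with values in $[0,1]$ the exponent is nonpositive, so the right side is a contraction in the supremum norm with constant $e\alpha$. Hence $Q_v(\theta)=R_v(z\theta)/e$.

*The output.* As $t$ grows, $S$ is a birth process that adds $v$ at rate $z_v\Psi_S(v)R_v(tz\Psi_S)$. Put
$$P_t(S)=\nu_{tz}(\omega=S)=t^{|S|}z^S\,\Psi(S)\,\Xi(tz\Psi_S).$$
Differentiating gives
$$\frac{d}{dt}P_t(S)=\frac{|S|}{t}P_t(S)-P_t(S)\sum_vz_v\Psi_S(v)R_v(tz\Psi_S).$$
The second term is the flow out of $S$. For each $v\in S$, the flow from $S\setminus v$ into $S$ equals $P_t(S)/t$. So $P_t$ solves the forward equation started at $\varnothing$, and the output has law $P_1=\nu_z$.

*Locality.* Generate each candidate's whole recursion tree, whose law depends on neither $S$ nor $t$. The set $S$ enters only through one factor $\Psi_S(u)$ in the coin at each node $u$, including the root.

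Implement that factor by letting each earlier candidate $(v',t')$ *block* the node independently with probability $\kappa(u,v')$. A candidate is then accepted exactly when its remaining coins succeed and no accepted candidate blocks one of its nodes. It can be decided by scanning the neighborhoods of its nodes and recursively deciding its blockers.

We count chains of $l$ successive blockers using the Mecke formula for Poisson processes. Each link contributes a factor at most $\mu=e\alpha/(1-e\alpha)$. The times decrease along the chain, which contributes at most $1/l!$. The last candidate's tree has expected size at most $1/(1-e\alpha)$.

Summing over $l$ gives at most $e^{\mu}/(1-e\alpha)$ scans per candidate. Trial $a$ has $ep_a$ candidates in expectation. All processors read the same random source, so their answers agree. ∎

## 7 Convergence rate

In this section we compare the shaped sampler with serial Gibbs sampling. Let $H$ be the transition operator of one epoch, and let $\|\cdot\|$ be the norm of $L^2(\pi)$.

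**Theorem 7.1.** *Run a stepped schedule with $T$ steps, rate $p$ and arbitrary stale reads, using shaped noise. Suppose $\alpha\le1/(2e)$, and put $\sigma=Tp\zeta\gamma$. Then every $f$ with $\mathbb E_\pi f=0$ satisfies*
$$\|Hf\|^2\le\Bigl(1-\frac{\sigma}{4+5\sigma}\Bigr)\|f\|^2 .$$

The proof establishes a reverse Poincaré inequality. Changing one variable has the same effect as inserting one proposal and deleting a few that conflict with it. The total effect of all proposals is in turn bounded by the variance that the epoch dissipates.

### 7.1 The influence of a proposal

Fix a centered $f$ and start from $x^{(0)}\sim\pi$. Put $F=f(x^{(L)})$ and
$$\delta=\|f\|^2-\|Hf\|^2=\mathbb E\bigl(F-Hf(x^{(0)})\bigr)^2 .$$

Lemma 6.3 applies to $2z$. We can therefore draw $\bar\omega\sim\nu_{2z}$, give each $v\in\mathcal V$ an independent fair sign $\varepsilon_v$, and take $\omega=\{v\in\bar\omega:\varepsilon_v=1\}$.

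Let $\bar\eta_k$ consist of the proposals in $\bar\omega$ that belong to trials after $k$ and pass the tests due at stage $k$. Applying Lemma 6.2 with the rates after stage $k$ doubled gives
$$\mathbb P\bigl(x^{(k)}=x,\ \bar\eta_k\in\cdot\,\bigr)=\pi(x)\,\nu_{2y^k(x)}(\cdot). \tag{7.1}$$

Let $\mathcal F_k$ be generated by $x^{(0)}$, $\bar\omega$, the signs of trials up to $k$, and the coins of tests due at stage $k$. All other tests read later versions. Hence
$$\mathbb E[F\mid\mathcal F_k]=G_k(x^{(k)},\bar\eta_k),$$
where $G_k(x,S)$ is the expected final value of $f$ when stage $k$ has state $x$ and pending proposals $S$. Define
$$g_k(x)=\int G_k(x,S)\,d\nu_{2y^k(x)}(S),$$
$$B_k(u,x)=\int\bigl[G_k(x,S)-G_k(x,S\setminus u)\bigr]^2\,d\nu_{2y^k(x)}(S).$$
By (7.1), $g_k(x)=\mathbb E[F\mid x^{(k)}=x]$. Each $g_k$ is centered, $g_0=Hf$, and $g_L=f$.

**Lemma 7.2.** *There are numbers $\beta_u\ge0$ with $\sum_u\beta_u\le\delta$ such that $\mathbb E_\pi B_k(u,\cdot)\le\beta_u$ for all $k$ and $u$.*

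*Proof.* For a proposal $u$ of trial $b$, let
$$X_u=\varepsilon_u\,\mathbb E[F\varepsilon_u\mid\mathcal F_{b-1}],\qquad \beta_u=\mathbb EX_u^2=\mathbb E[FX_u].$$
The signs of trial $b$ are independent of each other and of $\mathcal F_{b-1}$. So the $X_u$ are orthogonal to one another and to every function of $x^{(0)}$. Bessel's inequality gives $\sum_u\beta_u\le\delta$.

Setting $\varepsilon_u=-1$ has the same effect as deleting $u$. For $k<b$ this gives
$$\mathbb E[F\varepsilon_u\mid\mathcal F_k]=G_k(x^{(k)},\bar\eta_k)-G_k(x^{(k)},\bar\eta_k\setminus u).$$
Jensen's inequality and (7.1) yield the bound. For $k\ge b$ we have $B_k(u,\cdot)=0$. ∎

### 7.2 From proposals to variables

Call trial $a$ *ready* at stage $k<a$ if all its tests are due and no trial strictly between $k$ and $a$ updates $i(a)$. Every trial $a$ is ready at stage $a-1$.

Choose for each $a$ a stage $k=k(a)$ at which it is ready. Write $i=i(a)$ and $v=(a,c)$, and let $x^c$ be $x$ with $x_i$ replaced by $c$. With $y=2y^k(x)$, define
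$$\nabla_a(x,c)=g_k(x^c)-g_k(x),$$
$$\Delta_a(x,c)=\int\bigl[G_k(x^c,S)-G_k(x,S)\bigr]\,d\nu_{y\Psi_v}(S).$$
Put $\rho_a(x,c)=z_v\,w_i(c\mid x)$, and measure such arrays by
$$\|\Delta\|_*^2=\sum_{a,x,c}\pi(x)\rho_a(x,c)\,\Delta_a(x,c)^2 .$$
The weights $\pi(x)\rho_a(x,c)$ are invariant under the reversal $(x,c)\mapsto(x^c,x_i)$.

**Lemma 7.3.** *The array $\Delta$ changes sign under reversal, and*
$$\|\Delta\|_*^2\le2\delta,\qquad\|\nabla\|_*^2\le8\delta .$$

*Proof.* *Symmetry.* Let $b>k$ be a trial on a variable other than $i$. Since $a$ is ready, test $i$ of $b$ is due at stage $k$ exactly when $b$ is concurrent with $a$. (If $k<b<a$, both statements hold.) Therefore
$$y^k(x)\,\Psi_{(a,c)}=y^k(x^c)\,\Psi_{(a,x_i)}. \tag{7.2}$$
This shows that $\Delta_a(x^c,x_i)=-\Delta_a(x,c)$.

*The bound on $\Delta$.* Let $S$ contain no proposal of $a$. If $v$ is added and has positive sign, trial $a$ writes $c$. No remaining test reads an earlier version of $x_i$, so
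$$G_k(x,S\cup v)-G_k(x,S)=\tfrac12\bigl[G_k(x^c,S)-G_k(x,S)\bigr]. \tag{7.3}$$
Since $y_v=2\rho_a(x,c)$, Lemma 5.1(2) and Jensen's inequality give
$$\rho_a(x,c)\,\Delta_a(x,c)^2\le2B_k(v,x).$$
Lemma 7.2 now gives $\|\Delta\|_*^2\le2\delta$.

*The bound on $\nabla$.* Let
$$E_a(x,c)=g_k(x)-\int G_k(x,S)\,d\nu_{y\Psi_v}(S).$$
Integrate Lemma 5.1(3) along the path $y(1-s\kappa_v)$, and apply (6.3) with $y\Psi_u$ in place of $y$. This gives
$$|E_a(x,c)|\le e\sum_u\kappa(u,v)\,y_u\int\bigl|G_k(x,S\cup u)-G_k(x,S)\bigr|\,d\nu_{y\Psi_u}(S).$$
By Lemma 5.1(2) and Cauchy–Schwarz, the right side is at most $e\sum_u\kappa(u,v)\sqrt{y_uB_k(u,x)}$. Since $y\le2z$, a second use of Cauchy–Schwarz gives
$$E_a(x,c)^2\le2e^2\alpha\sum_u\kappa(u,v)B_k(u,x).$$
Using $\rho_a(x,c)\le z_v$ and Lemma 7.2, we obtain
$$\|E\|_*^2\le2e^2\alpha\sum_u\beta_u\sum_vz_v\,\kappa(u,v)\le2e^2\alpha^2\delta\le\delta/2 .$$

By (7.2),
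$$\nabla_a(x,c)=\Delta_a(x,c)+E_a(x^c,x_i)-E_a(x,c).$$
Hence $\|\nabla\|_*\le\|\Delta\|_*+2\|E\|_*\le\sqrt{8\delta}$. ∎

*Proof of Theorem 7.1.* We apply Lemma 7.3 twice.

First take $k(a)=a-1$. If the proposals of $a$ are deleted in the integral defining $g_{a-1}(x)$, the state stays at $x$ and the newly due tests thin the remaining proposals. The integral then equals $g_a(x)$. By Lemma 5.1(2) and (7.3),
$$d_a(x):=g_{a-1}(x)-g_a(x)=\sum_c\rho_a(x,c)\Delta_a(x,c).$$
Antisymmetry of $\Delta$ gives
$$\|g_a\|^2-\|g_{a-1}\|^2=-2\langle g_{a-1},d_a\rangle+\|d_a\|^2=\sum_{x,c}\pi\rho_a\Delta_a\nabla_a+\|d_a\|^2 .$$
Also $\|d_a\|^2\le\alpha\sum_{x,c}\pi\rho_a\Delta_a^2$, because $\sum_c\rho_a(x,c)\le p_a\le\alpha$. Summing over $a>k$ shows that, for every $k$,
$$\|f\|^2-\|g_k\|^2\le\|\Delta\|_*\|\nabla\|_*+\alpha\|\Delta\|_*^2\le5\delta. \tag{7.4}$$

Second, take $k(a)$ to be the stage at which the step containing $a$ begins. By (3.2), the step beginning at stage $k$ contributes
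$$2p\sum_i\mathbb E_\pi\bigl[Z_i\operatorname{Var}_\pi(g_k\mid x_{\neg i})\bigr]\ge2p\zeta\gamma\,\|g_k\|^2$$
to $\|\nabla\|_*^2$. Summing over the $T$ steps and using (7.4) gives
$$2\sigma\bigl(\|f\|^2-5\delta\bigr)\le8\delta .$$
Thus $\delta\ge\sigma\|f\|^2/(4+5\sigma)$. ∎

### 7.3 Linear speedup

**Corollary 7.4.** *Consider a stepped schedule with delay at most $\tau$, rate*
$$p=\frac{1}{2e\,\bigl(1+(2\tau-1)I\bigr)},$$
*and epochs of $T\le1/(p\zeta\gamma)$ steps. With shaped noise, the law $\mu_t$ after $t$ steps satisfies*
$$\chi^2(\mu_t\,\|\,\pi)\le e^{-tp\zeta\gamma/9}\,\chi^2(\mu_0\,\|\,\pi)$$
*whenever $t$ is a multiple of $T$.*

*Proof.* A trial is concurrent with at most $2\tau-1$ trials of each other variable. So $\alpha\le p(1+(2\tau-1)I)=1/(2e)$. Since $\sigma\le1$, Theorem 7.1 bounds the squared norm of $H$ on centered functions by $1-\sigma/9$. The adjoint of $H$, which evolves densities, has the same norm. ∎

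For an Ising model with couplings $J_{ij}$ and arbitrary fields, let $W=\max_i\sum_j|J_{ij}|$. Then $I\le2W$ and $\zeta\ge e^{-2W}$. For $Q$-colorings of a graph of maximum degree $d$, we have $I=d/Q$ and $\zeta\ge1-d/Q$.

When $W$ is bounded, or $d/Q$ is bounded away from one, a constant number of message delays therefore does the work of one serial sweep. This includes Ising models at and below their critical temperature. Whatever the serial rate is, the parallel sampler inherits it.

## 8 Uncapped Gibbs updates

In this section every update samples its conditional with probability one. For two standard models we determine exactly when a sweep can be made exact. We then show that the cap is needed in general.

### 8.1 The hard-core model

The hard-core model gives each independent set $X$ of a graph the weight $\prod_{i\in X}\lambda_i$. Its Gibbs update flips a coin of bias $p_i=\lambda_i/(1+\lambda_i)$. It writes $1$ if the coin shows heads and every neighbor it reads is $0$, and otherwise writes $0$.

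Let $\omega$ be the set of updates whose coins show heads. Say that two updates *conflict* if they are concurrent and their variables are adjacent. Shaped noise is now
$$\mathbb P(\omega\supseteq S)=\mathbf 1\{S\text{ has no conflict}\}\prod_{a\in S}p_{i(a)}, \tag{8.1}$$
which is Shearer's measure on the conflict graph.

**Theorem 8.1.** *For every schedule, noise satisfying (8.1) makes Hogwild Gibbs sampling of the hard-core model exact. For a synchronous sweep, no other noise does. Consequently, a synchronous sweep can be made exact if and only if*
$$\sum_{S\subseteq U\text{ independent}}(-1)^{|S|}\prod_{i\in S}p_i\ \ge\ 0\qquad\text{for every vertex set }U. \tag{8.2}$$

*Proof.* Repeat the induction of Lemma 6.2, with a single possible proposal, the value $1$, for each update. Only (6.1) needs checking. If a neighbor of $i$ is currently occupied, the old and new values are both $0$ and nothing changes.

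Otherwise $m_1=\lambda_im_0$, $\rho_1=p_i$, $\theta_0\equiv1$ and $\theta_1^2=\theta_1$. The new value $1$ therefore has measure
$$(m_0+m_1)\,p_i\,\nu_{\bar y\theta_1}=m_1\,\nu_{\bar y\theta_1}.$$
Subtracting this from the total $m_0\nu_{\bar y}+m_1\nu_{\bar y\theta_1}$ leaves $m_0\nu_{\bar y}$ for the new value $0$, as required.

Now let $Y$ be the result of a synchronous sweep from $X\sim\pi$, with arbitrary noise independent of $X$. For a vertex set $S$, let $V_S$ be the event that $X$ contains no neighbor of a vertex of $S$. Then
$$\mathbb P(Y\supseteq S)=\mathbb P(\omega\supseteq S)\,\pi(V_S),$$
$$\pi(X\supseteq S)=\mathbf 1\{S\text{ independent}\}\prod_{i\in S}p_i\;\pi(V_S).$$
Since $\pi(V_S)\ge\pi(\varnothing)>0$, exactness forces (8.1).

If (8.1) defines a probability measure, the sum in (8.2) is $\mathbb P(\omega\cap U=\varnothing)$ and so is nonnegative. Conversely, (8.2) makes every probability in (5.2) nonnegative. ∎

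Condition (8.2) is Shearer's criterion with its boundary included. For $d\ge2$ and a common value $p$, it holds on all graphs of maximum degree $d$ exactly when [12, 13]
$$p\le\frac{(d-1)^{d-1}}{d^d}\sim\frac1{ed}.$$

This also shows that the constant $1/e$ in Lemma 6.3 cannot be increased. Take a synchronous sweep of rate-$p$ trials on a hard-core model with $\phi_i(1)$ close to one. Then $\alpha\le(d+1)p$, while the proposals of the value $1$ must follow Shearer's measure with parameter $p\,\phi_i(1)$.

### 8.2 Gaussian models

The same induction extends (3.1) to arbitrary schedules. Update $a$, on variable $i=i(a)$, writes
$$\frac1{J_{ii}}\Bigl(h_i-\sum_{j\ne i}J_{ij}\,x_j[r(a,j)]+v_a\Bigr),$$
where $x_j[r]$ denotes version $r$ of $x_j$. Let $\Gamma_{aa}=J_{ii}$, let $\Gamma_{ab}=-J_{i(a)i(b)}$ for concurrent updates, and let all other entries vanish.

**Proposition 8.2.** *If $\Gamma\succeq0$, then $v\sim\mathcal N(0,\Gamma)$ makes the sampler exact. If each variable is updated exactly once, an exact noise exists only if $\Gamma\succeq0$, and it is unique.*

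*Proof.* For $b>k$, set
$$v_b^k=v_b+\sum_{j:\,r(b,j)\le k}J_{i(b)j}\bigl(x_j^{(k)}-x_j[r(b,j)]\bigr).$$
We claim that $x^{(k)}\sim\pi$ and that $(v_b^k)_{b>k}$ is independent of it, with the law of $(v_b)_{b>k}$. This holds for $k=0$.

Let $a=k+1$ and $i=i(a)$. The old value of $x_i$ is its conditional mean plus $u/J_{ii}$, where $u\sim\mathcal N(0,J_{ii})$ is independent of $x_{\neg i}$ and $v^k$. The new value is the same mean plus $v_a^k/J_{ii}$, so $x^{(k+1)}\sim\pi$. Moreover,
$$v_b^{k+1}=\Bigl(v_b^k-\frac{\Gamma_{ab}}{J_{ii}}v_a^k\Bigr)+\frac{\Gamma_{ab}}{J_{ii}}\,u .$$
The vector in parentheses is independent of $v_a^k$, and $u$ is an independent copy of $v_a^k$. This proves the claim.

With one update per variable, the schedule is a splitting with $M$ triangular and $M^{\mathsf T}+N=\Gamma$. The second statement then follows from (3.1). ∎

For the block schedule with $q$ local sweeps, $\Gamma\succeq0$ is equivalent to $D+qA\succeq0$. For $q=1$, this holds for every partition of every generalized diagonally dominant model, which is the class proved stable in [1, Theorem 7.6.6].

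### 8.3 The cap cannot be removed in general

Call an update *local* if its output is a function of the noise and the neighbors' values.

**Proposition 8.3.** *There are pairwise models with arbitrarily small $I$ for which no synchronous sweep of local uncapped Gibbs updates is exact, whatever the noise.*

*Proof.* Let $m\ge8$ be even. Take a clique on $m$ vertices and attach $m$ private leaves to each vertex. Consider uniform proper colorings with $Q=m^2/2$ colors, so that $I<4/m$.

Suppose an exact sweep exists. Since the state space is finite, we can fix a value of the noise for which every update avoids its neighbors' colors and every proper coloring maps to a proper coloring.

Given a proper coloring of the clique, build a list for each clique vertex $i$ as follows. Give all its leaves the color of some other fixed clique vertex, and record the output of the update at $i$. Recolor the first leaf with that output and record the next output. Continue through all $m$ leaves.

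The list has $m+1$ distinct colors and does not depend on $x_i$. Call $i$ *good* if $x_i$ is absent from its list. Under a uniform proper coloring of the clique, this has probability at least
$$1-\frac{m+1}{Q-m+1}\ge\frac12 .$$
Some coloring of the clique therefore has at least $m/2$ good vertices.

All the leaf colorings used for a good vertex are proper, and they can be chosen separately for different vertices. Since the output must be proper, the lists of good vertices are disjoint. This requires $Q\ge m(m+1)/2$, a contradiction. ∎

## 9 Summary

We have extended the noise formula of Gaussian splitting samplers to pairwise graphical models and used it to remove the bias of Hogwild Gibbs sampling. We showed that:

1. Shaped noise makes the sampler exact for every fixed pattern of stale reads for which that noise exists (Theorem 6.1).
2. The noise exists when the conflict rate is at most $1/e$, and below that value it can be generated without communication (Lemma 6.3, Theorem 6.5).
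3. On stepped schedules with conflict rate at most $1/(2e)$, the sampler inherits the serial convergence rate at any temperature (Theorem 7.1, Corollary 7.4).
4. For a sweep of uncapped updates, exactness is possible precisely under Shearer's criterion in the synchronous hard-core model and under positive semidefiniteness in the Gaussian model. It can be impossible for other models, however weak the interactions (Theorem 8.1, Propositions 8.2 and 8.3).

It remains open whether noise shaping extends to higher-order factors, such as those of collapsed topic models, or to delays that depend on the sampled values.
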